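# Minimax Rates for Stochastic Policies with Diffusion Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic policy for a functional treatment tilts one basis coefficient of a curve given the rest of that curve. Existing root-$n$ theory requires a consistent outcome regression and a conditional density estimated faster than $n^{-1/4}$, both on a function space. We determine how far these requirements can be relaxed when the treatment is a continuously observed diffusion with known constant volatility. The drift is unknown, bounded, $\beta$-Hölder on a known interval outside which it vanishes, and free of time and covariates. The outcome is bounded and its regression is arbitrary. For the policy bases of Barnard et al. (2026), vanishing to orders $c,d>1/2$ at the ends of the policy window, the minimax error for a fixed nonzero tilt is

$$
n^{-\min\{1/2,\ (2\beta+\kappa)/(2\beta+1)\}+o(1)},\qquad \kappa=1/\max\{2,c,d\}.
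$$

The root-$n$ rate is attained if $\beta+\kappa>1/2$ and is impossible if $\beta+\kappa<1/2$. Thus any positive smoothness suffices when $c,d\le2$, while flatter bases carry a polynomial cost for rough drifts. If $\beta+\kappa<1/4$, root-$n$ estimation fails even for a suitable known Lipschitz outcome regression.

## 1 Introduction

Accelerometers record behavior as a curve, and a natural causal question is what would happen if people were more active during one part of the day. Barnard et al. (2026) formalize this question through a *policy basis*, a function supported on the time window of interest. They tilt the conditional distribution of its coefficient and hold the remainder of the curve fixed. Their estimators are root-$n$ consistent if the outcome regression and the conditional density of the coefficient are estimated well enough. Both functions take an entire curve as an argument, so these are demanding conditions. It is not known whether they are needed, or whether the shape of the policy basis affects what can be learned.

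Exponential tilts were studied as causal policies by Kennedy (2019) and Díaz and Hejazi (2020). Schindl et al. (2026) and Huang et al. (2026) give minimax lower bounds for scalar and vector treatments, which have order $n^{-1/2}$ at a fixed tilt. Jiang et al. (2026) study deterministic modifications of curves, again under nuisance rate conditions. In related functional estimation problems, such conditions cannot be improved without structural assumptions (Balakrishnan et al., 2023), but they can be improved under smoothness (Robins et al., 2008, 2009). With one covariate, a $\beta$-smooth weight and a regression whose smoothness tends to zero, the exponent of Robins et al. is $\min\{1/2,2\beta/(2\beta+1)\}$. For diffusions, Comte and Genon-Catalot (2020) estimate the drift from independent paths, and Nickl and Ray (2020) obtain parametric rates for functionals of smooth drifts. None of these results describes the role of the policy basis.

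We find the minimax exponent when the treatment is a time-homogeneous diffusion with constant volatility, under conditions D1–D3 below. First, we show that the policy weight is insensitive to fine features of the drift. This gives an estimator that never fits the outcome regression and, for bases with $c,d\le2$, is root-$n$ consistent under any positive smoothness of the drift. Second, we prove a lower bound with the same exponent. It shows that the insensitivity is limited by how flatly the basis meets the ends of its window. Third, we show that very flat bases can prevent root-$n$ estimation even when the regression is known.

Several ideas come from earlier work. Averaging along a path can smooth a rough drift (Davie, 2007), to a degree measured by the Fourier decay of the path's occupation measure (Catellier and Gubinelli, 2016). Here the relevant path is the policy basis. Our correction at a resolution finer than the sample size follows Robins et al. (2008), and our lower bounds use mixtures of small bumps in the manner of Birgé and Massart (1995) and Robins et al. (2009).

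## 2 Background and rationale

### 2.1 Notation

We observe independent copies of $(X,A,Y)$, where $X$ contains covariates, $A=(A_t)_{0\le t\le T}$ is the treatment and $Y$ is the outcome. The policy window is $I=[t_1,t_2]$ with $0<t_1<t_2\le T$. We use the policy bases of Barnard et al. (2026),

$$
\gamma_t=\gamma_{c,d}(t)\ \propto\ (t-t_1)^c(t_2-t)^d\,1\{t\in I\},\qquad \|\gamma\|_2=1 .
$$

Let $B=\langle A,\gamma\rangle$ and $A^-=A-B\gamma$. For a fixed tilt $\delta\ne0$, the policy weight and policy effect are

$$
w=\frac{e^{\delta B}}{E(e^{\delta B}\mid X,A^-)},\qquad \tau=E\{(w-1)Y\}.
$$

This is the full-curve form of their weighting identification. It is causal under their consistency and ignorability assumptions, and our results concern only the observed-data quantity $\tau$. We write $m=E(Y\mid X,A)$.

### 2.2 Diffusion treatments

Fix $M>0$ and $\beta\in[0,1]$. Let $\mathcal P_\beta$ contain all distributions satisfying the following conditions.

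- (**D1**: Dynamics) $dA_t=b(A_t)\,dt+dW_t$, where $W$ is a Brownian motion independent of $(X,A_0)$, and $|A_0|\le M$.
- (**D2**: Drift) The measurable function $b$ vanishes outside $[0,1]$, satisfies $|b|\le M$, and obeys $|b(x)-b(y)|\le2M|x-y|^\beta$ on $[0,1]$.
- (**D3**: Outcome) $Y\in[0,1]$.

The case $\beta=0$ imposes no continuity. The law of $(X,A_0)$ and the regression $m$ are otherwise unrestricted. Any known constant volatility and any known bounded interval reduce to D1–D2 by rescaling. The coefficient $B$ is unbounded here, whereas Barnard et al. assume bounded support, so our model is not a submodel of theirs. Define

$$
\mathcal R_n=\inf_{\hat\tau}\sup_{\mathcal P_\beta}E|\hat\tau-\tau|,\qquad
\kappa=\frac1{\max\{2,c,d\}},\qquad
\alpha=\frac{2\beta+\kappa}{2\beta+1}.
$$

Note that $\alpha>1/2$ exactly when $\beta+\kappa>1/2$.

### 2.3 When the policy does nothing

Two classical facts about shifts of diffusions explain our restrictions. In both cases $A^-$ determines $B$, so $w=1$ and $\tau=0$.

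If $\min\{c,d\}\le1/2$, then $\gamma'\notin L^2$. There are then step functions $f_k$ with $\int f_k\,d\gamma=1$ and $\|f_k\|_2\to0$. Hence $-\int f_k\,dA^-\to B$ in probability. **From now on we assume $c,d>1/2$.**

If $dW_t$ is replaced by $\sigma(A_t)\,dW_t$ with $\sigma$ positive, continuous and strictly increasing, the quadratic variation of $A^-$ on $I$ equals $\int_I\sigma(A^-_t+B\gamma_t)^2dt$. This expression is strictly increasing in $B$, so $B$ can again be recovered.

## 3 The policy weight for diffusion treatments

### 3.1 A formula for the weight

Let $P_b$ be the law of $(X,A)$ under drift $b$, with expectation $E_b$. Put

$$
v=\|\gamma'\|_2^{-2},\qquad R=v\int_I\gamma'\,dA,\qquad Z=A-R\gamma,\qquad A^s=A+s\gamma .
$$

Under $P_0$, the variable $R$ is $N(0,v)$, with density $\phi$, and is independent of $\mathcal Z=\sigma(X,Z)$. Up to null sets $\mathcal Z=\sigma(X,A^-)$, and $B-R$ is $\mathcal Z$-measurable. For a path functional $H$, define

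$$
\Pi_\theta H=E_0\big(e^{\theta R-\theta^2v/2}H\mid\mathcal Z\big)=\int\phi(r-\theta v)\,H(Z+r\gamma)\,dr .
$$

The Girsanov density $\Lambda_b=dP_b/dP_0$ is the product of a $\mathcal Z$-measurable factor and

$$
L_b=\exp\Big\{\int_Ib(A)\,dA-\tfrac12\int_Ib(A)^2dt\Big\}.
$$

Bayes' formula therefore gives

$$
w_b=w_0\,\frac{G_b}{N_b},\qquad w_0=e^{\delta R-\delta^2v/2},\qquad G_b=\Pi_0L_b,\qquad N_b=\Pi_\delta L_b. \tag{1}
$$

This weight depends only on the curve over $I$. In particular, the policies $q$ and $q^*$ of Barnard et al., which differ in whether they condition on the future, have the same weight.

The derivative of (1) in a direction $f$ is

$$
\dot w_b[f]=w_0\,\frac{\Pi_0\dot L_b[f]-(G_b/N_b)\,\Pi_\delta\dot L_b[f]}{N_b},\qquad
\dot L_b[f]=L_b\int_If(A)\{dA-b(A)\,dt\}. \tag{2}
$$

### 3.2 Stability in the drift

For $f$ vanishing outside $[0,1]$, let

$$
\mathcal C_f(s,s')=\int_If(A^s_t)f(A^{s'}_t)\,dt,\qquad
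\mathcal N(f)^4=\sup_{|x|\le M}E_0\Big\{\int_0^1\!\!\int_0^1\mathcal C_f(s,s')^2\,ds\,ds'\ \Big|\ A_0=x\Big\}.
$$

The double integral is the fourth power of the Schatten 4-norm of the operator with kernel $f(A_t+s\gamma_t)$. Hence $\mathcal N$ is a seminorm. It is small on oscillating functions.

**Lemma 1.** *Suppose $f$ vanishes outside $[0,1]$, $|f|\le1$, and $|\int_0^xf|\le h\le1$ for all $x$. Then $\mathcal N(f)\le C_\epsilon h^{\kappa/2-\epsilon}$ for every $\epsilon>0$.*

This weak seminorm controls both the derivative of the weight and its Taylor remainder.

**Theorem 1** (Stability). *Let $b,b',\Delta$ be measurable, vanish outside $[0,1]$, and be bounded by $\bar M$. For every $\epsilon\in(0,1)$,*

$$
\{E_{b'}\,\dot w_b[\Delta]^2\}^{1/2}\le C\,\mathcal N(\Delta)^{1-\epsilon},\qquad
E_{b'}\big|w_{b+\Delta}-w_b-\dot w_b[\Delta]\big|\le C\,\mathcal N(\Delta)^{2-\epsilon},
$$

*where $C$ depends only on $\epsilon$, $\bar M$ and the model constants.*

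All proofs are in the supplementary material.

## 4 Estimation

Split the data into four folds. Changing constants, we take each fold to have size $n$.

Let $\pi$ be the mean occupation density, defined by $E\int_0^Tf(A_t)\,dt=\int f\pi$. On $[0,1]$ it lies between two known positive constants (Section S1.4). Let $\hat\pi$ be the average occupation density of the curves in fold 1, clipped to those constants.

For $K$ a power of two, let $V_K$ be the space of step functions on $K$ equal cells of $[0,1]$, with orthogonal projection $\mathsf P_K$. Given a fold and a bounded function $g$, define $\hat D_K(g)\in V_K$ by

$$
\langle\hat D_K(g),f\rangle=\frac1n\sum_i\int_0^T\frac{f}{\hat\pi}(A_{i,t})\{dA_{i,t}-g(A_{i,t})\,dt\},\qquad f\in V_K .
$$

Take a power of two $K_1\asymp n^{1/(2\beta+1)}$, and set $K_2=K_1^2$.

1. Compute $\tilde b=\hat D_{K_1}(0)$ on fold 2. Let $\hat b$ be a measurable minimizer of $\mathcal N(g-\tilde b)$ over $g\in V_{K_1}$ with $|g|\le M$.
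2. Compute $\hat\Delta=\hat D_{K_2}(\hat b)$ on fold 3.
3. On fold 4, compute

$$
\hat\tau=\frac1n\sum_i\big\{w_{\hat b}(A_i)+\dot w_{\hat b}[\hat\Delta](A_i)-1\big\}Y_i .
$$

**Theorem 2** (Upper bound). *For every $\epsilon>0$,*

$$
\sup_{\mathcal P_\beta}E|\hat\tau-\tau|\le Cn^{-1/2}+C_\epsilon n^{-\alpha+\epsilon}.
$$

*In particular, the error is $O(n^{-1/2})$ when $\beta+\kappa>1/2$.*

The estimator uses no outcome model and no principal component truncation. If $c,d\le2$, its error is $n^{-1/2+o(1)}$ even when the drift is only bounded and measurable.

## 5 Lower bounds

### 5.1 The exponent is optimal

**Theorem 3** (Lower bound). *There is $c_0>0$ such that, for all large $n$,*

$$
\mathcal R_n\ge c_0\big\{n^{-1/2}+n^{-\alpha}(\log n)^{-1/2}\big\}.
$$

*Consequently, $\mathcal R_n=n^{-\min\{1/2,\alpha\}+o(1)}$.*

The source of the loss is a thin layer at the edge of the window. If $\gamma$ vanishes to order $c$ there, then for a time of order $K^{-1/c}$ a unit change in $B$ moves the curve by less than $1/K$. Features of the drift at resolution $1/K$ are not averaged out during that time.

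The regressions used to prove Theorem 3 are not required to share a Lipschitz constant, while condition C2 of Barnard et al. takes $m$ to be Lipschitz. The next result shows that imposing this condition, and even revealing $m$, does not remove the obstruction.

**Theorem 4** (Known Lipschitz regression). *Suppose $\beta+\kappa<1/4$, so that*

$$
\alpha'=\frac{4\beta+2\kappa}{4\beta+1}<\frac12 .
$$

*Fix $\epsilon>0$, and let $Y$ be binary with the known regression $m=\min\{1,n^{-\epsilon/2}e^{-\delta B}\}$, which is $|\delta|$-Lipschitz in the $L^2$ norm of the curve. For all large $n$, the minimax error over this submodel of $\mathcal P_\beta$ is at least $n^{-\alpha'-\epsilon}$.*

### 5.2 Choosing the policy basis

The first two rows below cover the three bases in the NHANES analysis of Barnard et al. The entries describe our model and are not claims about those data.

| Policy basis | $\kappa$ | Exponent at $\beta=0$ | Root-$n$ attained | Root-$n$ impossible |
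|---|---|---|---|---|
| $\gamma_{1,1}$, $\gamma_{1.5,1}$ | $1/2$ | $1/2$ | $\beta>0$ | not shown for any $\beta$ |
| $\gamma_{1,3}$ | $1/3$ | $1/3$ | $\beta>1/6$ | $\beta<1/6$ |
| $\gamma_{5,5}$ | $1/5$ | $1/5$ | $\beta>3/10$ | $\beta<3/10$ |

Within this family, the range $1/2<c,d\le2$ is exactly the one in which the policy changes the treatment and the minimax exponent is $1/2$ for every $\beta$.

## 6 Discussion

For diffusion treatments, a Markov model for the curve can replace the nuisance rate conditions, without any model for the outcome. The extent of the gain is set by the policy basis. A sensitivity analysis over $c$ and $d$ can therefore change the attainable rate as well as the scientific question.

Several questions remain. We do not resolve subpolynomial factors when $\beta+\kappa\le1/2$, and we have no upper bound matching Theorem 4. The estimator uses known $\beta$ and $M$, and we do not establish its limiting distribution. Discrete or noisy observation, and drifts that depend on time or covariates, would require further analysis.

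---

# Supplementary Materials

## S1 Theoretical Results and Proofs

Positive constants $C$ and $c_0$ may change from line to line. They depend only on the model constants and on any $p$, $\epsilon$ or $\bar M$ under discussion. We write $x\lessapprox y$ if $x\le C_\epsilon n^\epsilon y$ for every $\epsilon>0$.

The norm in $L^p(P_0)$ is $\|\cdot\|_{(p)}$. A family of random variables is *tame* if this norm is bounded over the family for every $p<\infty$. Products of tame families are tame.

### S1.1 Lemma 2

**Lemma 2.** *Uniformly over $|b|\le\bar M$, the following hold.*

*(a) The variables $\Lambda_b,L_b,G_b,N_b,w_b,e^{\delta B}$ and their reciprocals are tame. In particular, tame variables have bounded moments under $P_b$.*

*(b) For $f\in L^2(\mathbb R)$, $s\in\mathbb R$ and any interval $I'\subset[0,T]$,*

$$
\Big\|\int_0^Tf(A^s_t)^2dt\Big\|_{(p)}\le C\|f\|_2^2,\qquad
\Big\|\int_{I'}f(A^s)\,dA^s\Big\|_{(p)}\le C(1+|s|)\|f\|_2 .
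$$

*(c) The variables $\dot L_b[f]/\|f\|_2$ and $\dot w_b[f]/\|f\|_2$ are tame, and $\mathcal N(f)\le C\|f\|_2$.*

*Proof.* For real $p$, the exponential martingale gives $E_0\Lambda_b^p\le\exp(|p^2-p|\,T\|b\|_\infty^2/2)$, and likewise for $L_b$. For $p\ge1$ or $p<0$, Jensen's inequality gives $(\Pi_\theta L_b)^p\le\Pi_\theta L_b^p$. The variable $R$ is Gaussian, as is $B$ given $A_0$. This proves (a).

For integer $p$, bound each Brownian transition density by its supremum. With $u_0=0$, the $p$th moment of the first integral in (b) is at most

$$
p!\,\|f\|_2^{2p}\int_{0<u_1<\dots<u_p<T}\prod_i(u_i-u_{i-1})^{-1/2}\,du .
$$

The second bound follows from the Burkholder–Davis–Gundy inequality, together with Cauchy–Schwarz for the term $s\gamma'dt$. Part (c) follows from (a), (b) and Hölder's inequality. ∎

### S1.2 Lemma 1

*Proof.* Let $\hat\nu(\lambda)=\int_Ie^{i\lambda\gamma_t}dt$. We first show that

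$$
|\hat\nu(\lambda)|\le C(1+|\lambda|)^{-\kappa}. \tag{3}
$$

The derivative $\gamma'$ has at most three monotone pieces and one simple interior zero. At the endpoints it behaves like $(t-t_1)^{c-1}$ and $(t_2-t)^{d-1}$. Hence, for $y\le1$, the set $\{t\in I:|\gamma'_t|\le y\}$ has measure at most $Cy^{\kappa/(1-\kappa)}$.

By van der Corput's first derivative test (Stein, 1993, Chapter VIII), an interval on which $\gamma'$ is monotone and $|\gamma'|\ge y$ contributes at most $C/(|\lambda|y)$. Taking $y=|\lambda|^{\kappa-1}$ for $|\lambda|\ge1$ proves (3).

Fix $0<\kappa'<\kappa$, so that $2\kappa'<1$. Let $\chi$ be even and 1-Lipschitz, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $\eta\ge\sqrt h$, put $F(x,y)=f(x)f(y)\chi\{(y-x)/\eta\}$. We claim that

$$
\int_{I^2}\int_{\mathbb R^2}\Big|\int_0^1F(x+s\gamma_t,y+s\gamma_u)\,ds\Big|^2dx\,dy\,dt\,du\le C\eta h^{2\kappa'}. \tag{4}
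$$

By Plancherel's theorem, the left side is a constant times the integral of $|\hat F(\xi,\zeta)|^2$ against

$$
\int_{-1}^1(1-|s|)\,\hat\nu(s\xi)\hat\nu(s\zeta)\,ds\le C\{(1+|\xi|)^{-2\kappa'}+(1+|\zeta|)^{-2\kappa'}\}.
$$

By symmetry it suffices to treat the term in $\zeta$. With $\bar f(y)=\int_0^yf$, write $F=\partial_yF_1-F_2$, where

$$
F_1=f(x)\bar f(y)\chi\{(y-x)/\eta\},\qquad F_2=\eta^{-1}f(x)\bar f(y)\chi'\{(y-x)/\eta\}.
$$

Then $\|F\|_2^2\le4\eta$, $\|F_1\|_2^2\le4\eta h^2$ and $\|F_2\|_2^2\le4\eta h$. Frequencies $|\zeta|>1/h$ contribute at most $C\eta h^{2\kappa'}$. The remaining frequencies contribute at most $C(h^{2\kappa'-2}\|F_1\|_2^2+\|F_2\|_2^2)$. This proves (4).

Now Fubini's theorem gives

$$
\iint\mathcal C_f^2\,ds\,ds'=\int_{I^2}\Big\{\int_0^1f(A^s_t)f(A^s_u)\,ds\Big\}^2dt\,du .
$$

Pairs with $|u-t|\le h$ contribute at most $Ch$. Split the others into $O\{1+\log(1/h)\}$ groups of the form $\lambda^2/2<|u-t|\le\lambda^2$, with $\lambda\ge\sqrt h$. Since $t_1>0$, the density of $(A_t,A_u)$ given $A_0$ is, within such a group, at most

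$$
C\lambda^{-1}\sum_{k\ge1}e^{-(k-1)^2/2}\,1\{|y-x|\le k\lambda\}.
$$

Also $|\gamma_u-\gamma_t|\le\|\gamma'\|_2\lambda$. For the $k$th term take $\eta=(k+\|\gamma'\|_2)\lambda$. The cutoff in $F$ then equals one for every $s\in[0,1]$, so (4) applies.

Summing over $k$, each group contributes at most $Ch^{2\kappa'}$. Thus $\mathcal N(f)^4\le Ch^{2\kappa'}\{1+\log(1/h)\}$, and $\kappa'<\kappa$ was arbitrary. ∎

### S1.3 Theorem 1

*Proof.* Let $\theta\in\{0,\delta\}$ and $0<\epsilon<1/2$.

**Step 1: reduction to shifts in $[0,1]$.** For $H$ with finite moments of all orders, translating the integration variable in $\Pi_\theta$ gives

$$
\Pi_\theta H=E_0\Big\{\int_0^1\frac{\phi(R+s-\theta v)}{\phi(R)}H(A^s)\,ds\ \Big|\ \mathcal Z\Big\}.
$$

The ratio equals $\sum_{j\ge0}e^{\theta R}(-R/v)^j\psi_j(s)/j!$, where $\psi_j(s)=s^je^{-(s-\theta v)^2/(2v)}\in[0,1]$. Moreover, $\sum_j\|e^{\theta R}(R/v)^j\|_{(2)}/j!<\infty$. Conditional Cauchy–Schwarz and the independence of $R$ and $\mathcal Z$ yield

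$$
\|\Pi_\theta H\|_{(2)}\le C\sup_{|\psi|\le1}\Big\|\int_0^1\psi(s)H(A^s)\,ds\Big\|_{(2)}, \tag{5}
$$

where the supremum is over deterministic measurable functions.

**Step 2: iterated integrals.** Let each of $f_1,\dots,f_k$ be either $b$ or $\Delta$. Define $J_0^s=1$ and

$$
J_i^s(u)=\int_{t_1}^uJ_{i-1}^s(t)f_i(A_t^s)\,(dA_t+s\gamma_t'\,dt).
$$

Put $J=J_k^0(t_2)$. The law of $A^s$ is equivalent to that of $A$, so $J(A^s)=J_k^s(t_2)$ almost surely. We show that, if at least $j\in\{1,2\}$ of the $f_i$ are $\Delta$, then

$$
\|\Pi_\theta J\|_{(2)}\le C^k\,\Gamma(k/2+1)^{-\epsilon}\,\mathcal N(\Delta)^{j(1-2\epsilon)}. \tag{6}
$$

Fix $u\in I$, and enlarge the filtration by $\sigma(A_r:r\ge u)$. On $[t_1,u]$ we have the Brownian bridge decomposition

$$
dA_t=d\widetilde W_t+\frac{A_u-A_t}{u-t}\,dt,
$$

where $\widetilde W$ is a Brownian motion in the enlarged filtration. Stochastic integrals of locally bounded predictable processes of the original filtration are unchanged (Protter, 2005, Chapters II and VI).

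Let a bounded $\Psi(s)$ and a variable $V\ge0$ be measurable with respect to $\sigma(A_r:r\ge u)$. Put $\xi_l(t)=\int_0^1s^l\Psi(s)f_i(A^s_t)J^s_{i-1}(t)\,ds$. The stochastic Fubini theorem gives

$$
\int_0^1\Psi(s)J_i^s(u)\,ds=\int_{t_1}^u\xi_0\,d\widetilde W+\int_{t_1}^u\xi_0(t)\frac{A_u-A_t}{u-t}\,dt+\int_{t_1}^u\xi_1\gamma'\,dt .
$$

Apply the Itô isometry to the first term and Cauchy–Schwarz to the other two, using the integrability of $(u-t)^{\epsilon-1}$ and $\gamma'^2$. We obtain

$$
E_0\Big[V\Big\{\int_0^1\Psi J_i^s(u)\,ds\Big\}^2\Big]\le C\sum_{l=0}^1\int_{t_1}^uE_0\{V\,\varpi(t,u)\,\xi_l(t)^2\}\,dt,
$$

where $\varpi(t,u)=(u-t)^{-\epsilon}\{1+(A_u-A_t)^2/(u-t)\}$.

Both $s^l\Psi(s)f_i(A_t^s)$ and $V\varpi(t,u)$ are measurable with respect to $\sigma(A_r:r\ge t)$. We may therefore iterate, starting from $\Psi=\psi$, $V=1$ and $u_{k+1}=t_2$:

$$
\Big\|\int_0^1\psi J(A^s)\,ds\Big\|_{(2)}^2\le C^k\max_{0\le l\le k}\int_{t_1<u_1<\dots<u_k<t_2}E_0(\Omega\,\Theta_l^2)\,du . \tag{7}
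$$

Here $\Omega=\prod_{i=1}^k\varpi(u_i,u_{i+1})$ and $\Theta_l=\int_0^1s^l\psi(s)\prod_if_i(A^s_{u_i})\,ds$.

Independence of increments and the Dirichlet integral give

$$
\int E_0\,\Omega^{1/(2\epsilon)}\,du\le C^k\int\prod_{i=1}^k(u_{i+1}-u_i)^{-1/2}du\le\frac{C^k}{\Gamma(k/2+1)} .
$$

For $\Theta_l$, enlarge the simplex to $I^k$ and expand the square:

$$
E_0\int_{I^k}\Theta_l^2\,du\le E_0\iint\prod_i|\mathcal C_{f_i}(s,s')|\,ds\,ds'\le C^kE_0\iint|\mathcal C_\Delta|^j\le C^k\mathcal N(\Delta)^{2j}.
$$

Since $|\Theta_l|\le\bar M^k$, Hölder's inequality with exponents $1/(2\epsilon)$ and $1/(1-2\epsilon)$ bounds (7) by $C^k\,\Gamma(k/2+1)^{-2\epsilon}\mathcal N(\Delta)^{2j(1-2\epsilon)}$. Together with (5), this proves (6).

**Step 3: summation and the ratio.** The stochastic exponential $L_{b+z\Delta}$ is the sum of the iterated integrals of $b+z\Delta$. The series converges in $L^2(P_0)$, locally uniformly in $z$. Expanding by multilinearity gives $2^k$ terms of order $k$. Those containing no $\Delta$ sum to $L_b$, and those containing exactly one sum to $z\dot L_b[\Delta]$.

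Because $\sum_k(2C)^k\Gamma(k/2+1)^{-\epsilon}<\infty$, (6) gives

$$
G_{b+\Delta}=G_b+\dot G+r_G,\qquad N_{b+\Delta}=N_b+\dot N+r_N,
$$

with $\dot G=\Pi_0\dot L_b[\Delta]$, $\dot N=\Pi_\delta\dot L_b[\Delta]$, and

$$
\|\dot G\|_{(2)}+\|\dot N\|_{(2)}\le C\mathcal N(\Delta)^{1-2\epsilon},\qquad
\|r_G\|_{(2)}+\|r_N\|_{(2)}\le C\mathcal N(\Delta)^{2-4\epsilon}.
$$

With $\rho=G_b/N_b$, direct calculation shows that

$$
w_{b+\Delta}-w_b-\dot w_b[\Delta]=\frac{w_0}{N_{b+\Delta}}\Big\{r_G-\rho r_N-\frac{(\dot G-\rho\dot N)(\dot N+r_N)}{N_b}\Big\}. \tag{8}
$$

Every factor in (2) and (8) is tame, as is $\Lambda_{b'}$, and $\mathcal N(\Delta)\le C$. For tame $F$ and $U$, Hölder's inequality gives

$$
\|FU\|_{(2)}^2\le\|F\|_{(2)}^{2-2\epsilon}\{E_0F^2|U|^{2/\epsilon}\}^{\epsilon}\le C\|F\|_{(2)}^{2-2\epsilon}.
$$

Apply this in (2), and in (8) after Cauchy–Schwarz. Renaming $\epsilon$ gives both claims. ∎

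### S1.4 Theorem 2

*Proof.* **Occupation density.** Let $f\ge0$ be supported in $[0,1]$, and put $O=\int_0^Tf(A_t)\,dt$. Lemma 2 gives $E_bO\le C\|f\|_1$. It also gives

$$
c_0\|f\|_1^2\le(E_0O)^2\le E_bO\cdot E_0(O/\Lambda_b)\le C\|f\|_1E_bO .
$$

Thus $c_0\le\pi\le C$ almost everywhere on $[0,1]$. By Tanaka's formula, the occupation density of one curve has a bounded second moment at each level. Hence $E\|\hat\pi-\pi\|_2^2\le C/n$.

Conditionally on $\hat\pi$ and on a function $g$ with $|g|\le M$,

$$
\hat D_K(g)=\mathsf P_K(b-g)+e+\zeta,\qquad e=\mathsf P_K\{(b-g)(\pi/\hat\pi-1)\}, \tag{9}
$$

where $\zeta$ is centered. We have $\|e\|_2\le C$ and $E\|e\|_2^2\le C/n$. Lemma 2 and the Marcinkiewicz–Zygmund inequality give, conditionally,

$$
E|\langle\zeta,f\rangle|^p\le C(\|f\|_2/\sqrt n)^p,\qquad p\ge2. \tag{10}
$$

Finally, $b-\mathsf P_Kb$ is bounded by $2MK^{-\beta}$ and integrates to zero on each cell. Lemma 1 gives, for $K\in\{K_1,K_2\}$,

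$$
\mathcal N(b-\mathsf P_Kb)\lessapprox K^{-\beta-\kappa/2}. \tag{11}
$$

**Pilot estimator.** Apply (9) with $g=0$ and $K=K_1$. Since $\mathsf P_{K_1}b$ is a candidate in the definition of $\hat b$,

$$
\mathcal N(\hat b-b)\le2\mathcal N(e)+2\mathcal N(\zeta)+\mathcal N(b-\mathsf P_{K_1}b).
$$

Let $\zeta^*$ be the largest absolute Haar coefficient of $\zeta$. Taking $p$ large in (10) gives $E\zeta^{*2}\lessapprox1/n$. The level-$j$ Haar component of $\zeta$ is bounded by $2^{j/2}\zeta^*$, and its primitive is bounded by $2^{-j/2}\zeta^*$. Summing Lemma 1 over levels gives $\mathcal N(\zeta)\lessapprox\zeta^*K_1^{(1-\kappa)/2}$. With Lemma 2(c) and (11),

$$
E\,\mathcal N(\hat b-b)^2\lessapprox n^{-1}+K_1^{1-\kappa}/n+K_1^{-2\beta-\kappa}\le Cn^{-\alpha}. \tag{12}
$$

**Bias.** Put $\Delta=b-\hat b$. Since $\hat b\in V_{K_2}$, applying (9) on fold 3 gives, with new $e$ and $\zeta$,

$$
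\hat\Delta=\Delta-(b-\mathsf P_{K_2}b)+e+\zeta .
$$

For a new observation, define $\mathcal L(f)=E\{Y\dot w_{\hat b}[f]\}$ with $\hat b$ held fixed. This functional is linear, and $|\mathcal L(f)|\le C\|f\|_2$. Given the first three folds, the bias of $\hat\tau$ is

$$
E\{Y(w_{\hat b}+\dot w_{\hat b}[\Delta]-w_b)\}-\mathcal L(b-\mathsf P_{K_2}b)+\mathcal L(e)+\mathcal L(\zeta).
$$

By Theorem 1, (12) and Jensen's inequality, the first term has mean absolute value $\lessapprox n^{-\alpha}$. By Theorem 1 and (11), the second is $\lessapprox K_2^{-\beta-\kappa/2}\asymp n^{-\alpha}$. The last two have mean absolute value at most $Cn^{-1/2}$, by (9) and (10).

**Variance.** By Lemma 2, the conditional variance of $\hat\tau$ is at most $Cn^{-1}\{1+E_b\,\dot w_{\hat b}[\zeta]^2\}$. By (10), the covariance matrix of the Haar coefficients of $\zeta$ is at most $C/n$ times the identity. Averaging over fold 3 therefore bounds the last expectation by

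$$
Cn^{-1}\sum_\varphi E_b\,\dot w_{\hat b}[\varphi]^2,
$$

where $\varphi$ ranges over the Haar basis of $V_{K_2}$.

The sum over level $j$ is the average of $2^jE_b\,\dot w_{\hat b}[f]^2$ over independent random signs in $f=2^{-j/2}\sum\pm\varphi$. Each such $f$ satisfies Lemma 1 with $h=2^{-j}$. By Theorem 1, level $j$ contributes $\lessapprox2^{j(1-\kappa)}$.

The mean conditional variance is therefore at most $C/n$ plus a term $\lessapprox K_2^{1-\kappa}/n^2\asymp n^{-2\alpha}$. Combining this with the bias proves the theorem. ∎

### S1.5 Lemma 3

Both nonparametric lower bounds use the following prior. Take $X$ constant, $A_0=0$ and $\kappa<1/2$. Fix a smooth nonzero $g$ supported in $(0,1)$, with $|g|\le1$ and $\int g=0$. For an integer $K$ growing as a power of $n$, define

$$
g_j(x)=g(Kx-j+1),\qquad b_\omega=a\sum_{j=1}^K\omega_jg_j,\qquad \omega\sim N(0,\mathrm{Id}_K).
$$

Set $\ell=\sqrt{22\log K}$, $a=a_0K^{-\beta}/\ell$ and $\mathcal G=\{\max_j|\omega_j|\le\ell\}$. Then $P(\mathcal G^c)\le2K^{-10}$. For a small constant $a_0$, the drift $b_\omega$ satisfies D2 on $\mathcal G$. We abbreviate the subscript $b_\omega$ to $\omega$.

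Put $U_j=\dot w_0[g_j]$, $s_K=aK^{-\kappa/2}$ and

$$
\mathrm{Rem}_\omega=w_\omega-w_0-a\langle\omega,U\rangle .
$$

Lemma 1 and Theorem 1 show that, uniformly over $\omega\in\mathcal G$,

$$
E_0|\mathrm{Rem}_\omega|+E_\omega|\mathrm{Rem}_\omega|\lessapprox K^{-2\beta-\kappa},\quad\text{so both terms are }o(s_K). \tag{13}
$$

The next lemma shows that the linear term is not small.

**Lemma 3.** *For all large $K$ and all $|b|\le M$, we have $P_b(\|U\|\ge c_0K^{-\kappa/2})\ge c_0$.*

*Proof.* Let $\psi=\phi-\phi(\cdot-\delta v)$ and $S_j^s(t)=\int_{t_1}^tg_j(A^s)\,dA^s$. By (2), $U=w_0F$, where

$$
F_j=\int\psi(R+s)\,S^s_j(t_2)\,ds
$$

is $\mathcal Z$-measurable. Itô's product formula gives

$$
\sum_jS_j^s(t_2)S_j^{s'}(t_2)=\int_I\sum_jg_j(A^s)g_j(A^{s'})\,dt+\int_I\xi^{s,s'}dA^s+\int_I\xi^{s',s}dA^{s'},
$$

with $\xi_t^{s,s'}=\sum_jg_j(A^s_t)S_j^{s'}(t)$. The $g_j$ have disjoint supports, so $|\xi_t^{s,s'}|\le\max_j|S_j^{s'}(t)|$. By Lemma 2(b), the last two integrals have $L^2(P_0)$ norm at most $C(1+|s|)(1+|s'|)K^{1/p-1/2}$.

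Choose $p$ with $1/2-1/p>\kappa$. Since $\|\psi(R+s)\|_{(4)}$ has Gaussian decay in $s$, integrating against $\psi(R+s)\psi(R+s')$ gives

$$
E_0\Big|\,\|F\|^2-\int_I\Xi_t\,dt\,\Big|=o(K^{-\kappa}),\qquad
\Xi_t=\sum_j\Big\{\int\psi(r)g_j(Z_t+r\gamma_t)\,dr\Big\}^2. \tag{14}
$$

Cauchy–Schwarz and $\|\psi\|_1\le2$ give $0\le\Xi_t\le4$.

Because $\kappa=1/\max\{c,d\}$, the set $I_K=\{t:1\le K\gamma_t\le2\}$ has measure at least $c_0K^{-\kappa}$. The variable $Z_t$ is centered Gaussian with variance in $[t_1,T]$, so its density is bounded below on $[-1,2]$. Changing variables in each of the $K$ summands gives

$$
E_0\Xi_t\ge c_0\int_{-K}^K\Big\{\int\psi(r)g(y+rK\gamma_t)\,dr\Big\}^2dy .
$$

For each $\lambda\in[1,2]$, the function $y\mapsto\int\psi(r)g(y+r\lambda)\,dr$ is nonzero, since the Fourier transforms of $\psi$ and $g$ are nonzero entire functions. Continuity in $\lambda$ and compactness then give $E_0\Xi_t\ge c_0$ on $I_K$ for large $K$.

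The average of $\Xi_t$ over $I_K$ lies in $[0,4]$ and has mean at least $c_0$. It therefore exceeds a positive constant with probability bounded away from zero. By (14), $P_0(\|F\|^2\ge c_0K^{-\kappa})\ge c_0$.

The variable $w_0$ is independent of $F$ and exceeds one with positive probability. This proves the lemma for $b=0$. For other drifts, use $P_0(\mathcal E)\le C\,P_b(\mathcal E)^{1/2}$ for every event $\mathcal E$, which follows from Lemma 2(a). ∎

### S1.6 Theorem 3

*Proof.* For the parametric term, take $b=0$ and binary outcomes with

$$
m=\tfrac12\pm\tfrac14n^{-1/2}\operatorname{sign}(w_0-1).
$$

The two experiments have bounded Kullback–Leibler divergence, and their effects are $\pm\frac14n^{-1/2}E_0|w_0-1|$. The two-point method gives $\mathcal R_n\ge c_0n^{-1/2}$.

It remains to treat $\beta+\kappa<1/2$. Take $K=\lceil n^{2/(2\beta+1)}\rceil$, so that $s_K\asymp n^{-\alpha}(\log n)^{-1/2}$.

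**The two mixtures.** Let $O_j=\int_0^Tg_j(A)^2dt$. Since the $g_j$ have disjoint supports,

$$
\Lambda_\omega=\prod_j\exp\Big\{a\omega_j\int_0^Tg_j(A)\,dA-\tfrac12a^2\omega_j^2O_j\Big\}. \tag{15}
$$

Given one curve $A$, the coordinates of $\omega$ are thus independent Gaussians. Their variances are $(1+a^2O_j)^{-1}$, which lie in $[1/2,1]$ for large $n$. Denote their mean vector by $\hat\omega(A)$. Given $n$ curves, the same holds with variances $\{1+a^2\sum_iO_j(A_i)\}^{-1}$ and a mean vector $\hat\omega_n$.

Define

$$
\bar U=\frac{U}{\max\{\|U\|,K^{-\kappa/2}\}},\qquad H_\omega=\langle\omega-\hat\omega(A),\bar U\rangle .
$$

Let $Y=1\{Y^*>0\}$, where $Y^*=\pm H_\omega+\varepsilon$ and $\varepsilon$ is an independent standard normal variable. The sign indexes the two mixtures. Write $\Phi_0$ for the standard normal distribution function minus $1/2$. Then $\tau=\pm D(\omega)$, where

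$$
D(\omega)=E_\omega\{(w_\omega-1)\Phi_0(H_\omega)\},\qquad |D|\le1 .
$$

**The mixtures are indistinguishable.** The curves have the same law under both signs. Given the curves, $(Y_i^*)_{i\le n}$ is Gaussian. Its covariance is the same under both signs and is at least the identity. Its means are $\pm\langle\hat\omega_n-\hat\omega(A_i),\bar U(A_i)\rangle$. Hence

$$
\mathrm{KL}\le2n\,E\langle\hat\omega_n-\hat\omega(A_1),\bar U(A_1)\rangle^2 .
$$

Given $A_1$, the vector $\hat\omega_n$ has mean $\hat\omega(A_1)$. By the law of total covariance, its covariance is the posterior covariance given $A_1$ minus the expected posterior covariance given all curves. This matrix is diagonal, with entries at most

$$
a^2n\,E\{O_j(A_2)\mid A_1\}\le a^2n\{C/K+T\,P(\mathcal G^c\mid A_1)\}.
$$

Since $\|\bar U\|\le1$, we obtain $\mathrm{KL}\le Cn^2a^2/K\le C/\log K\to0$.

**The mean effect is of order at least $s_K$.** Under the joint law of $(\omega,A)$, write

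$$
w_\omega-1=\{w_0-1+a\langle\hat\omega(A),U\rangle\}+a\max\{\|U\|,K^{-\kappa/2}\}H_\omega+\mathrm{Rem}_\omega .
$$

Given $A$, the variable $H_\omega$ is centered Gaussian with variance between $\|\bar U\|^2/2$ and one. Since $\Phi_0$ is odd, the first term contributes nothing to $ED(\omega)$. Gaussian integration by parts gives $E\{H_\omega\Phi_0(H_\omega)\mid A\}\ge c_0\|\bar U\|^2$. By Lemma 3, the second term therefore contributes at least $c_0s_K$.

On $\mathcal G$, the remainder contributes $o(s_K)$ by (13). For arbitrary $\omega$, use $E_\omega w_\omega=1$, Lemma 2(c) at $b=0$, and $\|\Lambda_\omega\|_{(2)}\le e^{T\|b_\omega\|_\infty^2/2}$. These give

$$
E_\omega\{w_\omega+w_0+a|\langle\omega,U\rangle|\}\le Ce^{T\|b_\omega\|_\infty^2}.
$$

As $a\to0$, the right side has prior second moment at most $CK$. This justifies the integrations above. By Cauchy–Schwarz, it also bounds the remainder's contribution on $\mathcal G^c$ by $CK^{-9/2}=o(s_K)$. Therefore $ED(\omega)\ge c_0s_K$.

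**The effect concentrates.** Write $D(\omega)=E_0\{\Lambda_\omega(w_\omega-1)\Phi_0(H_\omega)\}$. For a unit vector $z$, put $f=\sum_jz_jg_j$, so that $\|f\|_2\le K^{-1/2}$. The derivatives in direction $z$ satisfy

$$
\partial\Lambda_\omega=a\Lambda_\omega\int_0^Tf(A)\{dA-b_\omega(A)\,dt\},\qquad
\partial w_\omega=a\,\dot w_\omega[f],\qquad
|\partial H_\omega|\le K^{\kappa/2}|\dot w_0[f]| .
$$

By Lemma 2, $D$ is $CK^{(\kappa-1)/2}$-Lipschitz on the cube $\mathcal G$. Compose $D$ with the projection onto $\mathcal G$. This changes its mean by at most $4K^{-10}$. By the Gaussian Poincaré inequality, the composition has variance at most $CK^{\kappa-1}$, which is $o(s_K^2)$ because $\beta+\kappa<1/2$.

Thus, with prior probability tending to one, $\omega\in\mathcal G$ and $D(\omega)\ge c_0s_K$. If an estimator had maximal error $o(s_K)$ along a subsequence, its sign would distinguish the mixtures with error probability tending to zero. This contradicts $\mathrm{KL}\to0$ and Pinsker's inequality. The final assertion of the theorem follows from Theorem 2. ∎

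### S1.7 Theorem 4

*Proof.* Put $\lambda=n^{-\epsilon/2}$ and $V=w_0e^{-\delta B}$. The variable $V$ is positive and $\mathcal Z$-measurable, and both $V$ and $1/V$ are tame. Define

$$
\mathcal Q(b)=E_b\Big\{V\,\frac{(w_b-w_0)^2}{w_0w_b}\Big\}.
$$

Then $\mathcal Q(0)=0$. By (1), $w_0/w_b=E_b(w_0\mid\mathcal Z)$. Expanding the square gives

$$
\mathcal Q(b)=E_b(w_be^{-\delta B})+E_b\{V(w_0-2)\}.
$$

We have $0\le\lambda e^{-\delta B}-m\le(\lambda e^{-\delta B})^p$ for every $p\ge1$. Taking $p$ large yields

$$
\mathcal Q(b)=\tau/\lambda+E_b\{e^{-\delta B}+V(w_0-2)\}+O(n^{-1/2}).
$$

The expectation on the right is that of a known tame function of the curve. An estimator of $\tau$ with maximal error $\mathcal E_n$ therefore gives an estimator of $\mathcal Q$ with maximal error at most $\mathcal E_n/\lambda+Cn^{-1/2}$.

Use the prior of Section S1.5 with $K=\lceil n^{2/(4\beta+1)}\rceil$, so that $s_K^2\asymp n^{-\alpha'}/\log n$. The outcomes carry no further information about $b$, since their conditional law is known.

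Let $\mathsf S_j$ and $\mathsf O_j$ be the sums over the $n$ curves of $\int_0^Tg_j(A)\,dA$ and $O_j$. Integrating (15) over the prior, the divergence of $P_0^n$ from the mixture is

$$
\frac12\sum_jE_0\Big\{\log(1+a^2\mathsf O_j)-\frac{a^2\mathsf S_j^2}{1+a^2\mathsf O_j}\Big\}
\le\frac{a^4}2\sum_jE_0(\mathsf S_j^2\mathsf O_j)\le\frac{Ca^4n^2}K\to0 .
$$

Here we used $E_0\mathsf S_j^2=E_0\mathsf O_j$. We also used $\|\mathsf S_j\|_{(4)}^2+\|\mathsf O_j\|_{(2)}\le Cn/K$, which follows from Lemma 2(b) and independence.

Now let $\omega$ and $A\sim P_0$ be independent. Given $A$, we have $\langle\omega,U\rangle\sim N(0,\|U\|^2)$. By Lemma 3, (13) and Markov's inequality, the event

$$
\{\omega\in\mathcal G,\ |w_\omega-w_0|\ge c_0s_K\}
$$

has probability at least $c_0$. Hence, on a subset of $\mathcal G$ with prior probability bounded away from zero, $E_0|w_\omega-w_0|\ge c_0s_K$. On that subset, Cauchy–Schwarz gives

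$$
c_0s_K^2\le\mathcal Q(b_\omega)\,E_0\Big(\frac{w_0w_\omega}{V\Lambda_\omega}\Big)\le C\,\mathcal Q(b_\omega).
$$

The mixture and $P_0^n$ have total variation distance tending to zero. Every estimator of $\mathcal Q$ therefore has maximal error at least $c_0s_K^2$ for large $n$. Since $\alpha'<1/2$,

$$
\mathcal E_n\ge\lambda\,(c_0s_K^2-Cn^{-1/2})\ge n^{-\alpha'-\epsilon}
$$

for all large $n$. ∎
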